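\documentclass[10pt,a4paper]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,enumitem,csquotes}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eS}{\mathcal{S}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ent}{Ent}

\title[How large must stable neural networks be?]{How large must stable neural networks be? -- A phase transition in the curse of dimensionality}
\author{Claude}
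\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The class stability of a classification function is its mean $\ell^p$ distance to the decision boundary. Liu and Hansen proved that on a compact set every classification function is approximated by a neural network that loses at most $\epsilon$ of this stability. They give no bound on the size of the network, and uniform approximation, on which their proof rests, has a cost exponential in the dimension $d$. We show that for ReLU networks on $[0,1]^d$ the true cost has a phase transition at $p=2$. For fixed small $\epsilon$, the worst-case size is bounded independently of $d$ if $p>2$, polynomial in $d$ if $p=2$, and at least $\exp(cd^{2/p-1})$ if $p<2$. For $p=2$ we determine the logarithm of the optimal size up to a constant factor, jointly in $d$ and $\epsilon$. It is of order $\epsilon^{-2}\log(e\epsilon^2d)$ when $d\ge\epsilon^{-2}$, and two hidden layers attain it. For interpolation on stable sets, outside a set of small measure, we determine the corresponding quantity for every $p$, up to a factor $\log(1/\epsilon)$ in one regime. No regularity of the decision boundary is assumed.
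\end{abstract}

\maketitle

\section{Introduction}

A Lipschitz constant says nothing useful about a function with finitely many values. Liu and Hansen \cite{LH} therefore measure the stability of a classification function by its \emph{class stability}, the integral of the $\ell^p$ distance to the decision boundary. They prove two existence theorems. A neural network (NN) can reproduce the labels of all points of a compact set that are further than $\epsilon$ from the decision boundary. It can also be accurate while losing at most $\epsilon$ of class stability.

Both proofs approximate a continuous function uniformly, and neither bounds the size of the NN. Uniform approximation of Lipschitz functions of $d$ variables takes exponentially many parameters \cite{Yar}, and so does robust classification of well-separated sets in the worst case \cite{LJZHW}. When $d$ counts the pixels of an image, such bounds say little. Class stability is an average over the inputs, however, and this leaves room for much smaller networks. Our question is the following.
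\vspace{2mm}
\begin{displayquote}
{\it How large must a neural network be in order to be as stable as the classification function that it approximates?}
\end{displayquote}
\vspace{2mm}

Approximation in mean does not answer this. The errors of a NN may occupy a set of tiny measure which still passes close to every input. Such a NN is accurate but has almost no class stability. One has to control the NN on a whole ball around a typical point, and the radius of that ball must be nearly the true margin of the point, whether this margin is large or small.

We prove quantitative forms of both theorems of \cite{LH} on the unit cube, with lower bounds that hold for networks of any depth. The answer depends on the norm. Polynomial size suffices exactly when $p\ge2$, and the dimension drops out exactly when $p>2$.

\section{Main result}

We work with ReLU networks on $\K=[0,1]^d$, with Lebesgue measure $\mu$. The size of a NN $\Psi$ is its number of nonzero parameters, and $[\Psi]$ is the label that it predicts. For a classification function $f$ with $q$ labels, $h_f$ is the $\ell^p$ distance to the decision boundary and $\M_\epsilon=\{x\in\K: h_f(x)>\epsilon\}$ is the $\epsilon$-stable set. Full definitions are in Section \ref{sec:def}. Let $1/p+1/p'=1$, and put
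\begin{equation}\label{eq:Lambda}
\theta=\epsilon d^{1/p'},\qquad
\Lambda=\Lambda_p(d,\epsilon)=
\begin{cases}
d\log(e/\theta) & \text{if }\theta\le1,\\
d^{2/p-1}\epsilon^{-2}\log(e\theta) & \text{if }\theta>1,\ p\le2,\\
\epsilon^{-p'} & \text{if }\theta>1,\ p>2.
\end{cases}
\end{equation}

\begin{theorem}[Quantitative interpolation theorem for stable sets]\label{thm:interp}
Let $1\le p\le\infty$, $q\ge2$ and $0<\delta\le1/20$. There are $c,C,\epsilon_0>0$, depending only on $p,q,\delta$, such that the following holds for all $d\ge1$ and $0<\epsilon\le\epsilon_0$.
\begin{enumerate}
\item For every classification function $f$ there is a shallow NN $\Psi$ with
\begin{equation}\label{eq:acc}
\mu\{x\in\M_\epsilon:[\Psi](x)\ne f(x)\}\le\delta.
\end{equation}
Its size is at most $\exp(C\Lambda)$ in the first two cases of \eqref{eq:Lambda}, and at most $\exp(C\Lambda\log(1/\epsilon))$ in the third.
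\item There is a classification function with two labels for which every NN satisfying \eqref{eq:acc}, of any depth, has size at least $\exp(c\Lambda)$.
\end{enumerate}
\end{theorem}

\begin{remark}[Interpretation of Theorem \ref{thm:interp}]
Fix $\epsilon$ and let $d\to\infty$. The logarithm of the optimal size is then of order
\[
1\quad(p>2),\qquad \log d\quad(p=2),\qquad d^{2/p-1}\log d\quad(1<p<2),\qquad d\quad(p=1).
\]
An exceptional set is necessary for any subexponential bound. Indeed, the $2^d$ corners of $\K$ can be labelled arbitrarily with margin $1/2$, so for $\delta=0$ the bound \eqref{eq:VC} below forces exponential size.
\end{remark}

The second theorem, which is our main result, asks in addition that the NN be stable. Let $m_\Psi(x)$ be the distance from $x$ to the decision boundary of $[\Psi]$ if $[\Psi](x)=f(x)$, and let $m_\Psi(x)=0$ otherwise. The \emph{stability defect} of $\Psi$ is
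\begin{equation}
\D(f,\Psi)=\int_\K(h_f-m_\Psi)_+\,d\mu .
\end{equation}
It controls both the class stability $\eS^p_\K(f)=\int_\K h_f\,d\mu$ and the accuracy. For all $t>0$,
\begin{equation}\label{eq:conseq}
\eS^p_\K([\Psi])\ge\eS^p_\K(f)-\D(f,\Psi),\qquad
\mu\{x\in\M_t:[\Psi](x)\neq f(x)\}\le\D(f,\Psi)/t .
\end{equation}

\begin{theorem}[Quantitative universal stability approximation theorem]\label{thm:stable}
Let $1\le p\le\infty$ and $q\geq 2$. Let $N=N_p(d,\epsilon)$ be the least number such that every classification function $f$ has a NN $\Psi$ of size at most $N$ with $\D(f,\Psi)\le\epsilon$. There are $c,C,\epsilon_0>0$, depending only on $p,q$, such that for all $d\ge1$ and $0<\epsilon\le\epsilon_0$ we have $\log N\ge c\Lambda$, together with the following upper bounds.
\begin{enumerate}
\item If $p=2$, then $\log N\le C\Lambda$. Two hidden layers suffice.
\item If $p>2$, then $\log N\le\exp\big(C\epsilon^{-2}\log^2(1/\epsilon)\big)$, independently of $d$. One hidden layer suffices.
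\item If $p\le2$ and $L=d^{1/p-1/2}$, then $\log N\le CL^6\epsilon^{-4}\log(L/\epsilon)\log(2d)$. One hidden layer suffices.
\end{enumerate}
\end{theorem}

\begin{remark}[Interpretation of Theorem \ref{thm:stable}]
For $p=2$ the two theorems have the same optimal size, up to a fixed power. Thus preserving the margins of all points, with mean loss $\epsilon$, is only polynomially more expensive in the worst case than labelling most of $\M_\epsilon$ correctly. For $d\ge\epsilon^{-3}$ this size is $d^{\Theta(1/\epsilon^2)}$. By part (3), shallow networks also have polynomial size when $p=2$.
\end{remark}

\begin{remark}[Exact interpolation]
If some $x_0\in\M_t$ is misclassified, then $h_f-m_\Psi\ge t/2$ within distance $t/4$ of $x_0$. So once $\epsilon$ is small in terms of $d$ and $t$, the NN of Theorem \ref{thm:stable} is correct on all of $\M_t$, as in the first theorem of \cite{LH}.

As in their second theorem, one can also prescribe the values at points $x_1,\dots,x_k$ with $h_f(x_j)>0$. Add a large multiple of $(h_f(x_j)-\|x-x_j\|_1)_+$ to the output with index $f(x_j)$. At every input this raises only the score of the true label, so the defect does not increase. A NN of size $W$ from Theorem \ref{thm:stable} becomes one of size $O(W+kd)$ with two hidden layers.
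\end{remark}

\subsection{Scope of the results -- What remains open?}
The theorems of \cite{LH} allow general activation functions and compact sets, whereas our bounds are for ReLU and the cube. We make no claim of accuracy on $\{h_f=0\}$, where $f$ can be arbitrarily complicated. Theorem \ref{thm:stable} locates the phase transition and is sharp at $p=2$. Its bounds do not match in their dependence on $\epsilon$ for $p>2$, nor in the power of $d$ for $p<2$. We also do not know whether the factor $\log(1/\epsilon)$ in Theorem \ref{thm:interp} is needed.

\subsection{Related work}
\begin{itemize}[leftmargin=12pt]
\item[] {\bf\emph{Size of stable NNs:}}
B. Li et al.\ \cite{LJZHW} prove upper and lower bounds, exponential in $d$, for robust classification of well-separated data. Theorem \ref{thm:stable} shows that this cost disappears for class stability on the cube when $p\ge2$. J. von Berg et al.\ \cite{vB} relate class stability to overparameterisation and generalisation, which is a different question from approximating a given classifier.

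\item[] {\bf\emph{Approximation in mean:}}
D. Hsu et al.\ \cite{HSSV} approximate Lipschitz functions on the cube in $L^2$ by shallow ReLU networks, by counting lattice points in a ball. They prove matching lower bounds for a random first layer. Our upper bound in Theorem \ref{thm:interp} for $p\le2$ is their argument. P. Bizeul and B. Klartag \cite{BK} estimate the $L^2$ entropy of Euclidean Lipschitz functions, which is close to our lower bound at $p=2$. T. Austin \cite{Aus}, following E. Friedgut \cite{Fri}, shows that $\ell^\infty$-Lipschitz functions are close to functions of boundedly many coordinates. Proposition \ref{prop:sparse} is a real-valued analogue of a theorem of E. Kelman et al.\ \cite{KKLMS} on Boolean functions, and we take the use of random partitions from them. These works do not concern the margins of the approximating network.

\item[] {\bf\emph{Gaussian smoothing:}}
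Certificates based on the inverse normal distribution function come from randomised smoothing \cite{CRK,Sal}. We combine them with the weighted energy method of E. B. Davies \cite{Dav} and the dimension-free Harnack inequality of F.-Y. Wang \cite{Wang}. The sharp bound for $p=2$ comes from smoothing around a level set \emph{inside} each class, with a separate level and noise strength for each scale of the margin.
\end{itemize}

\section{Definitions}\label{sec:def}

\begin{definition}[Classification function]
A classification function is a measurable, non-constant map $f:\R^d\to\{1,\dots,q\}$. Its distance to the decision boundary is
\[
h_f(x)=\inf\{\|x-z\|_p: z\in\R^d,\ f(z)\ne f(x)\}.
\]
For a constant map this distance is $\infty$.
\end{definition}

This includes the extensions in \cite{LH}, where the complement of the domain has a label of its own. If the domain is $\K$ itself and its faces should not count as decision boundary, one extends $f$ by reflection instead.

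\begin{definition}[Neural network]
A NN is an alternating composition $\Psi:\R^d\to\R^q$ of affine maps and the coordinatewise map $t\mapsto t_+$, beginning and ending with an affine map. It is \emph{shallow} if it has one hidden layer. Its \emph{size} is the number of nonzero weights and biases, and $[\Psi](x)$ is the least index $i$ that maximises $\Psi_i(x)$.
\end{definition}

\begin{definition}[Symmetric function]
A function on $\R^d$ is \emph{symmetric} if it is even and $2$-periodic in each variable. We write its Fourier series as $\sum_{n\in\Z^d}\hat F(n)e^{i\pi n\cdot x}$.
\end{definition}

Every function on $\K$ has a unique symmetric extension, with the same $\ell^p$-Lipschitz constant. Its integral over $\K$ equals its mean over the torus $(\R/2\Z)^d$, and the norms $\|\cdot\|_{L^a}$ refer to this mean.

From now on $c,C>0$ denote constants that depend only on $p,q,\delta$, and $\epsilon$ is small in terms of these. We put $L=d^{\max(1/p-1/2,0)}$, so that $\|v\|_p\le L\|v\|_2$. Multiplying $\epsilon$ by a constant changes $\Lambda$ by a bounded factor, and $\Lambda\ge\log(1/\epsilon)$.

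If $f(x)=f(y)$, then $|h_f(x)-h_f(y)|\le\|x-y\|_p$. Otherwise $h_f(x)+h_f(y)\le\|x-y\|_p$, as one sees on the segment from $x$ to $y$ (compare \cite{LH}). Hence, for $r>0$, the \emph{signed margins}
\begin{equation}\label{eq:g}
g_i^r(x)=\begin{cases}\min(h_f(x),r)&\text{if }f(x)=i,\\-\min(h_f(x),r)&\text{if }f(x)\ne i,\end{cases}\qquad x\in\K,
\end{equation}
are $1$-Lipschitz in $\ell^p$. We extend them symmetrically.

For an integer $k\ge1$ let $\Omega_k=\{n\in\Z^d:\|n\|_2^2\le k\}$. Its elements satisfy $\|n\|_1\le k$, so
\begin{equation}\label{eq:count}
\max(k,|\Omega_k|)\le\binom{2d+k}{k}\le(2d+1)^k.
\end{equation}
The logarithm of the binomial coefficient is at most $C\min(d,k)\log\frac{e\max(d,k)}{\min(d,k)}$. If $p\le2$, then $L^2\epsilon^{-2}=d\theta^{-2}$, and therefore
\begin{equation}\label{eq:count2}
\max(k,|\Omega_k|)\le\exp(C\Lambda)\qquad\text{for }p\le2\text{ and }k=O(L^2\epsilon^{-2}).
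\end{equation}

\begin{lemma}[Realisation by shallow networks]\label{lem:net}
Let $A\ge2$.
\begin{enumerate}
\item Let $Q=\sum_{n\in\Omega}c_ne^{i\pi n\cdot x}$ be real, with $|\Omega|$, all $|c_n|$ and all $\|n\|_1$ at most $A$. Then a shallow NN of size $A^C$ is within $1/A$ of $Q$ on $[-A,A]^d$.
\item Let $G$ be symmetric, $1$-Lipschitz in $\ell^p$, bounded by $A$, and dependent on at most $m\ge1$ coordinates. Then a shallow NN of size $(mA)^{Cm}$ is within $1/A$ of $G$ on $[-A,A]^d$.
\end{enumerate}
\end{lemma}
\begin{proof}
The real part of each term of $Q$ is a $\pi A$-Lipschitz function of $n\cdot x\in[-A^2,A^2]$. Linear interpolation with $CA^5$ knots approximates it within $A^{-2}$. Each knot takes one neuron with at most $A$ nonzero input weights. This proves (1).

For (2), take the Fej\'er mean of order $M$ in each of the $m$ variables. The first absolute moment of the Fej\'er kernel is $O(M^{-1/2})$ and $\|v\|_p\le\|v\|_1$, so the uniform error is at most $CmM^{-1/2}$. Take $M$ of order $(mA)^2$ and apply (1) with $(mA)^{Cm}$ in place of $A$.
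\end{proof}

\section{Proof of Theorem \ref{thm:interp}}

\subsection{The upper bound}
The case $p>2$ rests on the next proposition. For $u:\{-1,1\}^V\to\R$, let $D_vu$ be half the change in $u$ when the bit $v$ is flipped. We use the logarithmic Sobolev inequality of Gross \cite{Gro}, which states that under the uniform measure
\begin{equation}\label{eq:LS}
\Ent(u^2):=\E[u^2\log u^2]-\E[u^2]\log\E[u^2]\le2\sum_{v\in V}\E(D_vu)^2 .
\end{equation}

\begin{proposition}[Few supports carry the spectrum]\label{prop:sparse}
Let $p>2$, $a=p'\in[1,2)$, $k\ge1$ and $0<\eta\le1/2$. Let $F$ be symmetric and Lipschitz, with $|F|\le1$ and $\sum_j\|\partial_jF\|_{L^a}^a\le k$. Then there is a family $\F$ of subsets of $\{1,\dots,d\}$, each with at most $Ck/\eta$ elements, such that
\[
\log|\F|\le C\,\frac k\eta\log\frac k\eta,\qquad \sum_{\supp n\notin\F}|\hat F(n)|^2\le\eta .
\]
\end{proposition}

\begin{proof}
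The sum of $|\hat F(n)|^2$ over $\supp n=J$ is the squared norm of the projection of $F$ onto the functions that depend only on the coordinates in $J$ and have mean zero in each of them. We may therefore compute it in the Walsh basis of the binary digits.

Let $F_l$ be the conditional expectation of $F$ given the first $l$ digits of every coordinate. Since $F_l\to F$ in $L^2$ and there are finitely many possible families, it is enough to treat $F_l$ with bounds independent of $l$. Regard $u=(F_l+2)/\|F_l+2\|_{L^2}$ as a function on $\{-1,1\}^V$, where $V=\{1,\dots,d\}\times\{1,\dots,l\}$. Then $0<u\le3$, $\E u^2=1$ and $|D_vu|\le1$. After adding $\emptyset$ to $\F$ and dividing $\eta$ by $9$, it is enough to prove the statement for $u$.

Flipping digit $b$ of $x_j$ moves $x_j$ inside a dyadic interval of length $2^{1-b}$. By Jensen's inequality, $\E|D_{(j,b)}u|^a\le2^{-ab}\|\partial_jF\|^a_{L^a}$. Hence
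\begin{equation}\label{eq:infl}
\sum_v\E(D_vu)^2\le\sum_v\E|D_vu|^a\le k .
\end{equation}

For $U\subset V$ and $y\in\{-1,1\}^{U^c}$, let $c_y(T)$, $T\subset U$, be the Walsh coefficients of the restriction $u(\cdot,y)$. Define the law of a random pair $(S_U,x_{U^c})$ by
\[
\Pb_U(S_U=T,\ x_{U^c}=y)=2^{-|U^c|}c_y(T)^2 .
\]
Put $S=S_V$ and $t=3k/\eta$. Since $\E|S|=\sum_v\E(D_vu)^2\le k$, we have $\Pb(|S|>t)\le\eta/3$.

Partition $V$ into $2^m$ possibly empty blocks, where $3t^2/\eta\le2^m<6t^2/\eta$. For $T\subset V$, let $T^*$ consist of the elements of $T$ that share their block with no other element of $T$. By averaging over random partitions, we can choose the blocks so that
\[
\Pb(|S|\le t,\ S^*\ne S)\le t^22^{-m}\le\eta/3 .
\]
For a union of blocks $U$, let $e(U)=H(S_U^*\mid x_{U^c})$ be the conditional Shannon entropy under $\Pb_U$.

\textbf{Claim 1}: \emph{If $U$ is the disjoint union of two unions of blocks $U_1,U_2$, then}
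\[
e(U)\le e(U_1)+e(U_2)+2\sum_{v\in U}\E(D_vu)^2 .
\]
By Parseval's identity in the variables of $U_2$, the law of $(S_U\cap U_1,x_{U^c})$ under $\Pb_U$ is the law of $(S_{U_1},x_{U^c})$ under $\Pb_{U_1}$. The same holds with $U_1$ and $U_2$ exchanged. Subadditivity of entropy gives $e(U)\le H(S_{U_1}^*\mid x_{U^c})+H(S_{U_2}^*\mid x_{U^c})$. Under $\Pb_{U_1}$, with $I$ denoting mutual information,
\begin{align*}
H(S_{U_1}^*\mid x_{U^c})-e(U_1)&=I(S_{U_1}^*;x_{U_2}\mid x_{U^c})
\le|U_2|\log2-H(x_{U_2}\mid S_{U_1},x_{U^c})\\
&=\E_y\sum_{T\subset U_1}\Ent_z\big(c_{(z,y)}(T)^2\big).
\end{align*}
Here $z\in\{-1,1\}^{U_2}$ and $y\in\{-1,1\}^{U^c}$ are uniform. By \eqref{eq:LS} and Parseval's identity, the last expression is at most $2\sum_{v\in U_2}\E(D_vu)^2$. Adding the same bound with $U_1$ and $U_2$ exchanged proves the claim.

\textbf{Claim 2}: \emph{For a single block $B$, we have $e(B)\le C\sum_{v\in B}\E|D_vu|^a$.}

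Under $\Pb_B$ the variable $y=x_{B^c}$ has density $w(y)=\E\, u(\cdot,y)^2\le9$. Given $y$, the set $S_B^*$ equals $\{v\}$ with probability $\pi_v=c_y(\{v\})^2/w(y)$, and it is empty with the remaining probability $\pi_\emptyset$. Since $\pi_\emptyset\log(1/\pi_\emptyset)\le1-\pi_\emptyset$ and $a<2$, its entropy is at most
\[
\sum_v\pi_v\log(e/\pi_v)\le C\sum_v\pi_v^{a/2}.
\]
Multiply by $w(y)$ and average over uniform $y$. The claim follows because $w^{1-a/2}\le3$ and $|c_y(\{v\})|^a\le\E|D_vu(\cdot,y)|^a$.

Apply Claim 1 along a binary tree of depth $m$ whose leaves are the blocks. With Claim 2 and \eqref{eq:infl}, this gives
\[
H(S^*)=e(V)\le H_0:=2km+Ck\le Ck\log(k/\eta).
\]
By Markov's inequality, outside an event of probability $\eta/3$ the set $S^*$ takes a value whose probability is at least $e^{-3H_0/\eta}$. There are at most $e^{3H_0/\eta}$ such values. Let $\F$ consist of the projections to $\{1,\dots,d\}$ of those with at most $t$ elements. Then the projection of $S$ lies in $\F$ with probability at least $1-\eta$, as required.
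\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:interp}(1)]
Put $F_i=g_i^\epsilon/\epsilon$ and $\eta=\delta/(8q)$. At $x\in\M_\epsilon$ we have $F_i(x)=1$ for $i=f(x)$ and $F_i(x)=-1$ otherwise. So the measure in \eqref{eq:acc} is at most $\sum_i\|F_i-\Psi_i\|_{L^2}^2$.

Fix $F=F_i$. It satisfies $|F|\le1$, $\|\nabla F\|_{p'}\le1/\epsilon$ and $\|\nabla F\|_2\le L/\epsilon$ almost everywhere. With $k=\lceil L^2/(\epsilon^2\eta)\rceil$, Parseval's identity for $\nabla F$ gives $\sum_{n\notin\Omega_k}|\hat F(n)|^2\le\eta$. Note that $\log k\le C\Lambda$. By Lemma \ref{lem:net}(1), it suffices to find $\Omega=-\Omega\subset\Omega_k$, with $|\Omega|$ obeying the stated size bound, such that $\sum_{n\notin\Omega}|\hat F(n)|^2\le2\eta$.

\emph{Case 1: $p\le2$.} Take $\Omega=\Omega_k$ and use \eqref{eq:count2}.

\emph{Case 2: $p>2$ and $\theta\le1$.} Since $|F|\le1$ and $1\le p'<2$, for $t>0$ we have
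\[
\sum_n|\hat F(n)|^2\sum_j2(1-\cos\pi n_jt)=\sum_j\|F(\cdot+te_j)-F\|_{L^2}^2\le2(t/\epsilon)^{p'} .
\]
Integration against $e^{-\pi t/\theta}\,dt/t$ over $(0,\infty)$ gives
\[
\sum_n|\hat F(n)|^2\sum_j\log(1+\theta^2n_j^2)\le2\Gamma(p')\pi^{-p'}d\le d .
\]
Let $\Omega$ consist of the $n\in\Omega_k$ with $\sum_j\log(1+\theta^2n_j^2)\le d/\eta$. This discards further mass at most $\eta$, and
\[
|\Omega|\le e^{d/\eta}\Big(\sum_{b\in\Z}\frac1{1+\theta^2b^2}\Big)^d\le e^{d/\eta}(1+\pi/\theta)^d\le\exp(C\Lambda).
\]

\emph{Case 3: $p>2$ and $\theta>1$.} Apply Proposition \ref{prop:sparse} with $\epsilon^{-p'}$ as the bound on the derivatives, and let $\Omega=\{n\in\Omega_k:\supp n\in\F\}$. Since $L=1$,
\[
|\Omega|\le|\F|(2k+1)^{C\epsilon^{-p'}}\le\exp\big(C\epsilon^{-p'}\log(1/\epsilon)\big).\qedhere
\]
\end{proof}

\subsection{The lower bound}
We use three standard results.

First, a ReLU architecture with $P$ parameters and $U$ units has VC dimension $O(PU)$ \cite{BHLM}. A NN of size at most $W$ has at most $W$ neurons with a nonzero outgoing weight, so it embeds in the complete acyclic architecture on $W$ neurons. Let $\mathcal H_W$ be the class of functions equal to $1$ where $\Psi_1\ge\Psi_2$ and to $-1$ elsewhere, with $\Psi$ of size at most $W$. Then
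\begin{equation}\label{eq:VC}
\operatorname{VCdim}(\mathcal H_W)\le CW^3d .
\end{equation}

Second, let $(X_\psi)$ be a centred Gaussian process indexed by a class of $\pm1$-valued functions of VC dimension $V$. If $\E(X_\psi-X_{\psi'})^2\le\|\psi-\psi'\|_{L^2}^2$, then $\E\sup_\psi X_\psi\le C\sqrt V$. This is Dudley's bound \cite[Chapter 8]{Ver}.

Third, if centred Gaussian processes satisfy $\E(X_u-X_v)^2\le\E(Y_u-Y_v)^2$ for all $u,v$, then $\E\sup X\le\E\sup Y$. This is the Sudakov--Fernique inequality \cite[Chapter 7]{Ver}.

\begin{lemma}[Random classification functions]\label{lem:random}
Let $R$ be a finite linear combination of bounded measurable functions on $\R^d$ with independent standard normal coefficients. Let $f=1$ where $R\ge0$ and $f=2$ elsewhere. Suppose that $\E R(x)^2=1$ on $\K$, that $\E\,\mu(\K\setminus\M_\epsilon)\le1/20$, and that
\[
\E\langle R,\phi\rangle^2\le\|\phi\|_{L^2}^2/M\qquad\text{for all }\phi\in L^2(\K).
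\]
Then for some realisation of $R$, every NN satisfying \eqref{eq:acc} has size at least $c(M/d)^{1/3}-1$.
\end{lemma}
\begin{proof}
Suppose that size $W\ge1$ suffices for all realisations. Then there is always a $\psi\in\mathcal H_W$ that differs from the sign of $R$ on a set of measure at most $\beta=1/20+\mu(\K\setminus\M_\epsilon)$. For it, $\langle R,\psi\rangle\ge\|R\|_{L^1}-2\sqrt\beta\,\|R\|_{L^2}$. By Dudley's bound, \eqref{eq:VC} and the Cauchy--Schwarz inequality,
\[
C\sqrt{W^3d/M}\ \ge\ \E\sup_{\psi\in\mathcal H_W}\langle R,\psi\rangle\ \ge\ \sqrt{2/\pi}-2\sqrt{1/10}\ >\ 1/10.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:interp}(2)]
Put $\theta_0=10^{-4}$. In the first two cases we construct $R$ as in Lemma \ref{lem:random} with $M\ge d^2$ and $\log M\ge c\Lambda$. This is enough, because $\Lambda\geq\log(1/\epsilon)$ is large.

\emph{Case 1: $\theta\le\theta_0$.} This includes $p=1$. We use a random ball partition, as in \cite{CCGGP}. Draw $\ell^p$ balls of radius $s=100\epsilon d$, with independent uniform centres in a large box, until the $2\epsilon$-neighbourhood of $\K$ is covered. Assign each point to the first ball that contains it, and let the uncovered points form one more cell. For $x\in\K$, the first ball that meets the ball of radius $2\epsilon$ about $x$ contains it with probability
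\[
\Big(\frac{s-2\epsilon}{s+2\epsilon}\Big)^d\ge0.96 .
\]
Fix a partition for which this happens on a set of $x$ of measure at least $0.96$. Give $R$ independent standard normal values on the cells. The unit $\ell^p$ ball has volume at most $(2ed^{-1/p})^d$, so each cell meets $\K$ in measure at most $(200e\theta)^d$. The hypotheses therefore hold with $M=(200e\theta)^{-d}$.

\emph{Case 2: $\theta>\theta_0$ and $1<p\le2$.} Let $j=\lfloor c_1d\theta^{-2}\rfloor$, where $c_1\le\theta_0^2/2$ is a small constant. Since $d\theta^{-2}\ge\epsilon^{-2}$, we have $2\le j\le d/2$. Let $\Omega$ be the set of vectors in $\{-1,0,1\}^d$ with exactly $j$ nonzero entries, let $M=|\Omega|$, and put
\[
R(x)=M^{-1/2}\sum_{n\in\Omega}\big(\gamma_n\cos2\pi n\cdot x+\gamma_n'\sin2\pi n\cdot x\big)
\]
with independent standard normal $\gamma_n,\gamma_n'$. Then $M\ge d^2$ and $\log M\ge j\log(2d/j)\ge c\Lambda$. The variance of $R(x)$ is $1$, and the condition on $\langle R,\phi\rangle$ is Bessel's inequality. Moreover,
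\[
\E(R(u)-R(v))^2\le4\pi^2(j/d)\|u-v\|_2^2 .
\]
Compare $R$ with the linear process $2\pi\sqrt{j/d}\,\gamma\cdot v$, where $\gamma$ is standard normal in $\R^d$. The Sudakov--Fernique inequality gives
\[
\E\sup_{\|v\|_p\le2\epsilon}|R(x+v)-R(x)|\le8\pi\epsilon\sqrt{j/d}\;\E\|\gamma\|_{p'}\le C\theta\sqrt{j/d}\le10^{-4}
\]
if $c_1$ is small enough. If $x\notin\M_\epsilon$, then either $|R(x)|\le10^{-2}$ or this supremum is at least $10^{-2}$. Each event has probability at most $10^{-2}$, which verifies the last hypothesis.

\emph{Case 3: $\theta>\theta_0$ and $p>2$.} Put $m=\lfloor(\theta_0/\epsilon)^{p'}\rfloor$, so that $c\Lambda\le m\le d$. Take the classification function from Case 1 in dimension $m$, and let it ignore the other coordinates. This does not alter $h_f$. If a NN satisfies \eqref{eq:acc}, then by Fubini's theorem we can fix the other coordinates so that \eqref{eq:acc} holds in dimension $m$. Doing so does not increase the size, which is therefore at least $e^{cm}$.
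\end{proof}

\section{Smoothing and margins}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $P_\sigma F(x)=\E F(x+\sigma\gamma)$, with $\gamma$ standard normal in $\R^d$. This operator preserves symmetry and Lipschitz bounds, and it multiplies $\hat F(n)$ by $e^{-\pi^2\sigma^2\|n\|_2^2/2}$. Our first lemma controls a Fourier truncation on whole balls around typical points.

\begin{lemma}[Truncation on balls]\label{lem:harnack}
Let $\chi$ be symmetric, measurable and bounded, and let $Q$ be the part of the Fourier series of $P_\sigma\chi$ with frequencies in $\Omega_k$. Then for $r>0$,
\[
\int_\K\sup_{\|v\|_2\le r}|P_\sigma\chi-Q|^2(x+v)\,d\mu(x)\le\exp\Big(\frac{2r^2}{\sigma^2}-\frac{\pi^2\sigma^2k}2\Big)\|\chi\|_{L^2}^2 .
\]
\end{lemma}
\begin{proof}
Put $\kappa=\sigma/\sqrt2$. Then $P_\sigma\chi-Q=P_\kappa R$, where $R$ is the part of $P_\kappa\chi$ with frequencies outside $\Omega_k$. In particular $\|R\|_{L^2}^2\le e^{-\pi^2\kappa^2k}\|\chi\|_{L^2}^2$. A change of variables and the Cauchy--Schwarz inequality give the Harnack inequality
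\[
|P_\kappa R(x+v)|^2=\Big|\E\Big[R(x+\kappa\gamma)\,e^{v\cdot\gamma/\kappa-\|v\|_2^2/(2\kappa^2)}\Big]\Big|^2\le e^{\|v\|_2^2/\kappa^2}P_\kappa(R^2)(x).
\]
Take the supremum over $v$ and integrate.
\end{proof}

Linear smoothing at scale $\sigma$ can change a margin by about $\sigma$. We shall use a nonlinear smoothing that loses only about $\sigma^2/r$ at points whose value is $r$ away from a chosen level. Write $\lambda=\varphi/\Phi=(\log\Phi)'$. A standard normal variable conditioned to lie below $z$ has mean $-\lambda(z)$ and variance $1-\lambda(z)(\lambda(z)+z)$. Hence
\begin{equation}\label{eq:mills}
\lambda(z)(\lambda(z)+z)\le1\quad(z\in\R),\qquad |z|\le\lambda(z)\le|z|+1\quad(z\le0).
\end{equation}

\begin{lemma}[Weighted energy estimate]\label{lem:energy}
Let $g$ be symmetric and $1$-Lipschitz in $\ell^2$, let $\chi$ be symmetric, measurable and bounded, and let $s^2=\tau^2+\sigma^2$ with $s,\tau,\sigma>0$. Then
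\[
\Big\|\frac{P_\sigma\chi}{\Phi(g/s)}\Big\|_{L^2}\le\frac s\tau\Big\|\frac{\chi}{\Phi(g/\tau)}\Big\|_{L^2}.
\]
\end{lemma}
\begin{proof}
For $\tau^2\le t\le s^2$ put $u=P_{\sqrt{t-\tau^2}}\,\chi$, $z=g/\sqrt t$ and $\xi=-\log\Phi(z)$. Let $E(t)$ be the mean of $u^2e^{2\xi}$ over the torus. It is continuous in $t$. For $t>\tau^2$ we have $\partial_tu=\frac12\Delta u$, and integration by parts gives
\[
E'(t)=\int\big(-\|\nabla u\|_2^2-2u\nabla u\cdot\nabla\xi+2u^2\partial_t\xi\big)e^{2\xi}\le\int u^2\big(\|\nabla\xi\|_2^2+2\partial_t\xi\big)e^{2\xi}.
\]
Here $\|\nabla\xi\|_2^2\le\lambda(z)^2/t$ and $2\partial_t\xi=z\lambda(z)/t$. By \eqref{eq:mills} we obtain $E'(t)\le E(t)/t$, so $E(s^2)\le(s/\tau)^2E(\tau^2)$.
\end{proof}

\begin{proposition}[Smoothing away from a level set]\label{prop:probit}
Let $g$ be symmetric and $1$-Lipschitz in $\ell^2$, and let $0<\epsilon\le r$. Put
\[
s=\sqrt{\epsilon r},\qquad\tau=s/4,\qquad\sigma=\sqrt{s^2-\tau^2},\qquad U=P_\sigma\big(\Phi(g/\tau)\big),\qquad G=s\,\Phi^{-1}(U).
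\]
\begin{enumerate}
\item $G$ is $1$-Lipschitz in $\ell^2$.
\item There is a function $Z\ge0$ with $\|Z\|_{L^2}^2\le C\big(\mu\{|g|\le r/2\}+e^{-r/(8\epsilon)}\big)$ such that
\[
\sgn(g)\,G\ge|g|-\epsilon Z
\]
at every point where $r\le|g|\le5r$ and $\epsilon Z<|g|$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) The number $U(x)$ is the standard Gaussian measure of
\[
E_x=\{(\gamma,\gamma_0)\in\R^{d+1}:g(x+\sigma\gamma)+\tau\gamma_0\ge0\}.
\]
Let $w=s^{-2}(-\sigma v,\tau\|v\|_2)$, which has length $\|v\|_2/s$. Since $g$ is $1$-Lipschitz, $E_x+w\subset E_{x+v}$. By the Neyman--Pearson lemma, as in \cite{CRK}, translating a set of Gaussian measure $\Phi(z)$ by $w$ leaves it with measure at least $\Phi(z-\|w\|_2)$. Hence $G(x+v)\ge G(x)-\|v\|_2$.

(2) Replacing $g$ by $-g$ replaces $G$ by $-G$, so it suffices to construct $Z$ on $T=\{-5r\le g\le-r\}$. There we put $Z=2U/\Phi(g/s)$. Split $\Phi(g/\tau)=\chi_0+\chi_++\chi_-$ according as $|g|\le r/2$, $g>r/2$ or $g<-r/2$.

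By Lemma \ref{lem:energy}, the contribution of $\chi_0$ to $\|Z\|_{L^2(T)}$ is at most $8\,\mu\{|g|\le r/2\}^{1/2}$.

We have $\chi_+\le2\Phi((g-r/2)/\tau)$. On $T$, \eqref{eq:mills} gives $\Phi((g-r/2)/s)\le e^{-r^2/(2s^2)}\Phi(g/s)$. Lemma \ref{lem:energy}, applied with $g-r/2$, shows that $\chi_+$ contributes at most $16e^{-r/(2\epsilon)}$.

Let $b=r/16$. Where $g<-r/2$ we have $g+b\le-7r/16$. Thus \eqref{eq:mills} and $s\le r$ give
\[
\chi_-\le e^{-7br/s^2}\,\Phi\Big(\frac{g+b}\tau\Big)\ \text{ everywhere},\qquad
\Phi\Big(\frac{g+b}s\Big)\le e^{6br/s^2}\,\Phi\Big(\frac gs\Big)\ \text{ on }T .
\]
Lemma \ref{lem:energy}, applied with $g+b$, shows that $\chi_-$ contributes at most $8e^{-r/(16\epsilon)}$. This proves the bound on $Z$.

Now consider a point of $T$. If $G\le g$ there is nothing to prove. Otherwise let $G_0=\min(G,0)$, so that $g<G_0\le0$. By \eqref{eq:mills},
\[
\frac Z2\ \ge\ \log\frac{\Phi(G_0/s)}{\Phi(g/s)}\ \ge\ \frac{g^2-G_0^2}{2s^2}\ \ge\ \frac{G_0-g}{2\epsilon}.
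\]
Thus $G_0\le g+\epsilon Z$. If $\epsilon Z<|g|$, the right side is negative, and so $G=G_0$.
\end{proof}

\section{Proof of Theorem \ref{thm:stable}}

We first dispose of very large margins. We use concentration on the cube \cite[Chapter 2]{Led}: if $\phi$ is $L$-Lipschitz in $\ell^2$, then
\begin{equation}\label{eq:conc}
\mu\Big\{\Big|\phi-\int_\K\phi\,d\mu\Big|\ge t\Big\}\le2e^{-t^2/L^2}\qquad(t\ge0).
\end{equation}

\begin{lemma}[Large margins]\label{lem:large}
Let $r_*=C_0L\sqrt{\log(L/\epsilon)}$, with $C_0$ a large absolute constant. Either a constant NN has defect at most $\epsilon$, or $\int_\K(h_f-r_*)_+\,d\mu\le\epsilon$.
\end{lemma}
\begin{proof}
For a set $I$ of labels, let $h_I$ equal $h_f$ on $\{f\in I\}$ and $0$ elsewhere. Like the signed margins, it is $1$-Lipschitz in $\ell^p$, and hence $L$-Lipschitz in $\ell^2$. By \eqref{eq:conc}, if $\mu\{f\notin I\}\ge1/3$ then $\int h_I\le2L$.

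Choose $I$ minimal subject to $\mu\{f\in I\}\ge1/3$. Then $\int h_{I^c}\le2L\le r_*/2$. If also $\int h_I\le r_*/2$, then \eqref{eq:conc} for $h_I$ and $h_{I^c}$ gives
\[
\int(h_f-r_*)_+\le CLe^{-r_*^2/(4L^2)}\le\epsilon .
\]
Otherwise $\mu\{f\notin I\}\le2e^{-r_*^2/(4L^2)}<1/3$, and minimality forces $I$ to consist of one label. The constant NN with that label has defect
\[
\int h_{I^c}\le\|h_{I^c}\|_{L^2}\,\mu\{f\notin I\}^{1/2}\le CLe^{-r_*^2/(8L^2)}\le\epsilon.\qedhere
\]
\end{proof}

For the rest of the paper put $h=\min(h_f,r_*)$ and $g_i=g_i^{r_*}$. By Lemma \ref{lem:large}, and after dividing $\epsilon$ by a constant, each upper bound reduces to finding a NN of the stated size with
\begin{equation}\label{eq:goal}
\int_\K(h-m_\Psi)_+\,d\mu\le C\epsilon .
\end{equation}

\begin{lemma}[Margins from Lipschitz approximants]\label{lem:margin}
Let $G_1,\dots,G_q$ be $1$-Lipschitz in $\ell^p$. For $x\in\K$,
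\[
h(x)-m_\Psi(x)\le\beta(x):=\sum_i\Big(|g_i-G_i|(x)+\sup_{\|v\|_p\le r_*}|G_i-\Psi_i|(x+v)\Big).
\]
\end{lemma}
\begin{proof}
If $\|v\|_p<h(x)-\beta(x)$, then $|\Psi_i(x+v)-g_i(x)|<h(x)=|g_i(x)|$ for all $i$. So $\Psi_i(x+v)$ is positive for $i=f(x)$ and negative for every other $i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
By \eqref{eq:conseq}, a NN with defect at most $\epsilon$ misclassifies a subset of $\M_{20\epsilon}$ of measure at most $1/20$. The lower bound therefore follows from Theorem \ref{thm:interp}(2). We prove the upper bounds in the order (2), (3), (1).

\smallskip
\emph{Part (2).} Here $L=1$. Apply Proposition \ref{prop:sparse} to each $g_i/r_*$ with $k=1$ and $\eta=(\epsilon/r_*)^2$. Let $J$ be the union of all sets in the $q$ resulting families. Then
\[
|J|\le\exp\big(C\epsilon^{-2}\log^2(1/\epsilon)\big).
\]
Let $G_i$ be the average of $g_i$ over the coordinates outside $J$. It is $1$-Lipschitz in $\ell^p$, and $\|g_i-G_i\|_{L^2}\le\epsilon$. Approximate it by Lemma \ref{lem:net}(2) with $A=1/\epsilon\ge1+r_*$. Lemma \ref{lem:margin} gives \eqref{eq:goal}, and the size is as claimed.

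\smallskip
\emph{Part (3).} Put $\sigma=\epsilon/L$ and $G_i=P_\sigma g_i$, which is $1$-Lipschitz in $\ell^p$. Since $(1-e^{-t})^2\le t$, Parseval's identity gives $\|g_i-G_i\|_{L^2}\le\sigma L=\epsilon$. Let $Q_i$ be the truncation of $G_i$ to $\Omega_k$, where
\[
k=\lceil r_*^2/\sigma^4\rceil\le CL^6\epsilon^{-4}\log(L/\epsilon).
\]
As $\|v\|_2\le\|v\|_p$, Lemma \ref{lem:harnack} shows that
\[
\int_\K\sup_{\|v\|_p\le r_*}|G_i-Q_i|^2(x+v)\,d\mu(x)\le r_*^2e^{-2r_*^2/\sigma^2}\le\epsilon^2 .
\]
By Lemma \ref{lem:net}(1) and \eqref{eq:count}, a shallow NN of size $(2d+1)^{Ck}$ is within $\epsilon$ of $Q_i$ on the $r_*$-neighbourhood of $\K$. Lemma \ref{lem:margin} again gives \eqref{eq:goal}.

\smallskip
\emph{Part (1).} Let $p=2$. If $d\le\epsilon^{-3/2}$, then $\theta\le\epsilon^{1/4}$ and $\Lambda\ge\frac14d\log(1/\epsilon)$. In this case Lemma \ref{lem:net}(2) and Lemma \ref{lem:margin}, with $G_i=g_i$ and $A=1/\epsilon$, give size $\exp(C\Lambda)$. We may thus assume $d>\epsilon^{-3/2}$, so that
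\begin{equation}\label{eq:budget}
\Lambda\ge\min(d,\epsilon^{-2})\ge\epsilon^{-3/2}\ge r_*/\epsilon .
\end{equation}

Call $r$ a \emph{scale} if $r\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ and $r\le r_*$. For each label $i$ and scale $r$, apply Proposition \ref{prop:probit} to $g=g_i-r$. Denote the resulting functions by $U_{i,r}$, $G_{i,r}$ and $Z_{i,r}$, and put $Z=\max_{i,r}Z_{i,r}$. A real number lies in at most two of the intervals $[r/2,3r/2]$, so
\begin{equation}\label{eq:Z}
\|Z\|_{L^2}^2\le C\sum_{i,r}\big(\mu\{r/2\le g_i\le3r/2\}+e^{-r/(8\epsilon)}\big)\le C .
\end{equation}
Define thresholds and gaps by
\[
t_r=\Phi\big(-\sqrt{r/\epsilon}\big),\qquad\alpha_r=e^{-3r/\epsilon}.
\]
When $h(x)\ge2\epsilon$, let $r(x)$ be the scale with $2r(x)\le h(x)<4r(x)$.

\textbf{Claim}: \emph{Let $x\in\K$ and $\|y-x\|_2\le h(x)-2\epsilon Z(x)-2\epsilon$. Then}
\begin{equation}\label{eq:tests}
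\begin{aligned}
U_{i,r}(y)&\ge t_r+\alpha_r&&\text{for }i=f(x),\ r=r(x),\\
U_{i,r}(y)&\le t_r-\alpha_r&&\text{for }i\ne f(x),\ r\ge r(x).
\end{aligned}
\end{equation}
The hypothesis implies $h(x)\ge2\epsilon$ and $\epsilon Z(x)<h(x)/2$. In the first case $g_i(x)-r=h(x)-r\in[r,3r]$. In the second case $g_i(x)-r=-h(x)-r\in[-5r,-r]$. In both cases $|g_i(x)-r|\ge h(x)/2$, so Proposition \ref{prop:probit}(2) applies and gives, respectively,
\[
G_{i,r}(x)\ge-r+h(x)-\epsilon Z(x),\qquad G_{i,r}(x)\le-r-h(x)+\epsilon Z(x).
\]
Since $G_{i,r}$ is $1$-Lipschitz, we get $G_{i,r}(y)\ge-r+\epsilon$ and $G_{i,r}(y)\le-r-\epsilon$, respectively. Now $U_{i,r}=\Phi(G_{i,r}/\sqrt{\epsilon r})$. With $m=r/\epsilon\ge1$, both numbers $\Phi((-r\pm\epsilon)/\sqrt{\epsilon r})$ differ from $t_r$ by at least $m^{-1/2}\varphi(2\sqrt m)\ge e^{-3m}$. This proves the claim.

Next we replace the $U_{i,r}$ by networks. The same frequency cutoff works at every scale. Let $Q_{i,r}$ be the truncation of $U_{i,r}$ to $\Omega_k$, with $k=\lceil10\epsilon^{-2}\rceil$. Lemma \ref{lem:harnack}, with radius $4r$ and $\sigma^2=\frac{15}{16}\epsilon r$, gives
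\[
\int_\K\sup_{\|v\|_2\le4r}|U_{i,r}-Q_{i,r}|^2(x+v)\,d\mu(x)\le\exp\Big(\Big(\frac{512}{15}-\frac{75\pi^2}{16}\Big)\frac r\epsilon\Big)\le e^{-12r/\epsilon}.
\]
Let $B_r$ be the set of $x\in\K$ for which $|U_{i,r}-Q_{i,r}|$ exceeds $\alpha_r/3$, for some $i$, somewhere within distance $4r$ of $x$. By Markov's inequality, $\mu(B_r)\le9qe^{-6r/\epsilon}$.

Let $\K'$ be the closed $r_*$-neighbourhood of $\K$. By Lemma \ref{lem:net}(1), \eqref{eq:count2} and \eqref{eq:budget}, there are shallow NNs $\psi_{i,r}$ of size $\exp(C\Lambda)$ with $|\psi_{i,r}-Q_{i,r}|\le\alpha_r/3$ on $\K'$. Define
\[
\Psi_i=\sum_rA_r\,(\psi_{i,r}-t_r)_+ ,
\]
where the $A_r>0$ are chosen in increasing order of $r$ so that
\[
A_r\alpha_r/3>\max_i\,\sup_{\K'}\sum_{r'<r}A_{r'}(\psi_{i,r'}-t_{r'})_+ .
\]
There are at most $C\log(1/\epsilon)$ scales, so $\Psi$ has size $\exp(C\Lambda)$. It has two hidden layers.

Let $x,y$ be as in the claim, and suppose that $x\notin B_r$ for all $r\ge r(x)$. For these scales $\|y-x\|_2\le4r$, so $|\psi_{i,r}-U_{i,r}|(y)\le2\alpha_r/3$. By \eqref{eq:tests}, the score of $f(x)$ at $y$ is at least $A_{r(x)}\alpha_{r(x)}/3$. The other scores receive contributions only from scales below $r(x)$, and are therefore smaller. Thus $[\Psi](y)=f(x)$, which shows that
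\[
m_\Psi(x)\ge h(x)-2\epsilon Z(x)-2\epsilon .
\]
This inequality is trivial when its right side is negative. In the remaining case $x\in B_r$ for some $r\ge r(x)$, and then $h(x)\le4r$. Using \eqref{eq:Z}, we conclude that
\[
\int_\K(h-m_\Psi)_+\,d\mu\le2\epsilon\|Z\|_{L^2}+2\epsilon+36q\sum_rre^{-6r/\epsilon}\le C\epsilon .
\]
This is \eqref{eq:goal}.
\end{proof}

\end{document}
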